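\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{dfn}[thm]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\allowdisplaybreaks

\begin{document}

\title{Torsion generated by guides\\ in vibrating partially hinged plates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the undamped vibrations of a partially hinged plate whose long edges are confined between rigid horizontal guides. Such guides have been proposed, on the basis of a static analysis, to improve the torsional stability of bridge decks. We show that they can turn vertical oscillations into torsional ones. First, fix any symmetric load of class $C^1$ in time with values in $L^2$, for instance zero. For a dense subset of the symmetric finite energy data that bring the plate into contact with the guides, there are both symmetric and twisting weak solutions, all satisfying the energy inequality. Second, for all but countably many widths, there are smooth symmetric loads of arbitrarily small $L^1$ norm under which the plate, starting from rest, has a smooth solution whose torsional gap eventually comes arbitrarily close to the largest value that the guides allow. For the same widths, sufficiently stiff elastic guides amplify a small initial twist in the same way.
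\end{abstract}

\section{Introduction}

A rectangular plate, hinged at its short edges and free at the long ones, is by now a standard model for the deck of a bridge, see \cite{FG,Gaz}. Its torsion is measured by the \emph{gap function}, the difference between the displacements of the two long edges. Worst-case problems for this function were studied in \cite{AG,BBGZ}. Recently, Berchio, Feo and Grimaldi \cite{BFG} proposed to reduce the gap by means of artificial obstacles. Their analysis of the static problem leads to a simple recommendation: confine the long edges between horizontal guides at levels $\pm\gamma$. The gap then cannot exceed $2\gamma$. Moreover, a static load which is symmetric about the midline produces no gap, with or without guides \cite[Lemma 4.4]{BFG}.

Torsional instability, however, is a dynamic phenomenon, in which a nonlinearity transfers energy from vertical to torsional oscillations \cite{BeFeGa,Gaz}. The linear plate has no such mechanism, but the guides are themselves a nonlinearity. It is therefore natural to ask whether a guided plate, with symmetric data and symmetric load, remains untwisted. We give two negative answers.

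The first requires no choice of the load. We fix any symmetric $f\in C^1([0,T];L^2)$, such as zero or gravity. If the linear motion does not reach the guides, it is the only solution. Theorem \ref{main1} shows that a dense subset of \emph{all the other} symmetric data has both symmetric and twisting weak solutions, satisfying the energy inequality. Hence the closure of the set where uniqueness and symmetry fail is exactly the set of data for which the guides are touched. The statement on uniqueness also holds without symmetry assumptions (Corollary \ref{nosym}).

The second concerns the size of the torsion. We consider the dynamic version of the worst-case problem of \cite{BFG}, restricted to symmetric loads with $\|f(t)\|_{L^1}\le\eps$ acting, for an arbitrary time, on a plate at rest. Without guides its value is $0$. Theorem \ref{main2} shows that with guides, for all but countably many widths, its value is $2\gamma$ for every $\eps>0$. The solutions involved are smooth and satisfy the energy identity. The amplification is not an artifact of nonuniqueness: it persists, starting from a small twist, for stiff elastic guides, for which solutions are unique (Corollary \ref{elastic}).

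Weak solutions for beams and plates striking rigid obstacles were constructed in \cite{AS,DP,KS,PRS}. Uniqueness is known for the wave equation in a half-space with a constraint on the boundary \cite{LS}. We know of no published proof or disproof of uniqueness for a plate constrained along its boundary. In this case the velocity has no jumps, so there is no restitution coefficient to be chosen. For particles, Bressan \cite{Br} and Schatzman \cite{Sc} showed that impacts accumulating backwards in time destroy uniqueness under specially designed $C^\infty$ forces, while analytic forces restore it \cite{Ba}. We borrow from them the idea of a backward accumulation. In Theorem \ref{main1}, however, the accumulation is produced by the plate's own vibrations, and analyticity of the load does not help.

The mechanism is the following. A plate responds to a concentrated impulse with a displacement proportional to it, a classical fact in structural acoustics \cite{CH}. A brief collision along a comparatively long piece of an edge transmits an impulse much larger than the penetration that it prevents. It can therefore move the edge far enough to cancel a later and stronger collision. In a sequence of potential collisions with no first element, each edge may then undergo either the even-numbered or the odd-numbered ones, and the plate twists if the two edges choose differently.

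Our results have some limitations. The model has no damping. In Theorem \ref{main1} the torsion obtained is small, and we do not prove the energy identity. In Theorem \ref{main2} the time is long and the loads are small in $L^1$, not in $L^\infty$. Finally, the bound $2\gamma$ on the gap remains a real benefit of the guides under nonsymmetric loads.

\medskip
Section \ref{setting} sets up the problem and describes the response of the long edges at small scales. Section \ref{spont} is devoted to the loss of uniqueness and symmetry, and Section \ref{worst} to the worst-case problem.

\section{The dynamic obstacle problem for partially hinged plates}\label{setting}

Let $l,\gamma>0$, $\sigma\in(0,1)$ and $\Omega=(0,\pi)\times(-l,l)$. The space
$V=H^2_*(\Omega)=\{\phi\in H^2(\Omega):\phi=0\text{ for }x\in\{0,\pi\}\}$ carries the scalar product
$$(u,\phi)_V=\int_\Omega\big(\Delta u\Delta\phi+(1-\sigma)(2u_{xy}\phi_{xy}-u_{xx}\phi_{yy}-u_{yy}\phi_{xx})\big)\,dxdy,$$
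whose norm is equivalent to that of $H^2(\Omega)$ \cite[Lemma 4.1]{FG}. Let $A$ be the associated self-adjoint operator in $L^2(\Omega)$. For functions on $\Omega$, \emph{even} and \emph{odd} refer to the variable $y$. We write
$$u^\pm(x,t)=u(x,\pm l,t),\qquad \mathcal G_u=u^+-u^-,\qquad \|u(t)\|_E^2=\|u_t(t)\|_2^2+\|u(t)\|_V^2$$
for the traces, the gap function and the energy. We fix an even function $\chi\in C_c^\infty(-2,2)$, equal to $1$ on $[-1,1]$ and nonincreasing on $[0,\infty)$. Unless a subscript or the text says otherwise, $c$ and $C$ are positive constants depending only on $l,\sigma,\chi$.

We shall use the standard interpolation inequalities
\begin{equation}\label{interp}
\|\phi\|_\infty\le C\|\phi\|_2^{1/2}\|\phi\|_V^{1/2},\qquad
\|\phi^\pm\|_{L^2(0,\pi)}\le C\|\phi\|_2^{3/4}\|\phi\|_V^{1/4}\qquad(\phi\in V).
\end{equation}
The first one and the Sobolev embedding give, for $p,p'\in\overline\Omega$,
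\begin{equation}\label{holder}
|u(p,t)-u(p',t')|\le C\,(|p-p'|+|t-t'|)^{1/2}\sup_s\|u(s)\|_E .
\end{equation}
Separation of variables yields an orthonormal basis $e_i=\sqrt{2/\pi}\,\sin(m_ix)\varphi_i(y)$ with $Ae_i=\omega_i^2e_i$, $\omega_i>0$. Each mode is even (vertical) or odd (torsional), and
\begin{equation}\label{spec}
\omega_i^2\ge(1-\sigma^2)m_i^4,\qquad \sum_{\omega_i\le R}\varphi_i(l)^2\le CR .
\end{equation}
Indeed, $\|\phi\|_V^2\ge(1-\sigma^2)\|\phi_{xx}\|_2^2$. Moreover, \eqref{interp} applied to $\sum_{\omega_i\le R}e_i(p)e_i$ gives $\sum_{\omega_i\le R}e_i(p)^2\le CR$, which we integrate along an edge. By \eqref{spec} and the Cauchy--Schwarz inequality, elements of $D(A)$ have traces of class $C^2$.

The motion of the plate between the guides is governed by
\begin{equation}\label{P}
\begin{cases}
u_{tt}+\Delta^2u=f&\text{in }\Omega\times(0,T),\\
u=u_{xx}=0&\text{for }x\in\{0,\pi\},\\
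u_{yy}+\sigma u_{xx}=0,\quad \pm\big(u_{yyy}+(2-\sigma)u_{xxy}\big)=\mu_\pm,\quad |u|\le\gamma&\text{for }y=\pm l,
\end{cases}
\end{equation}
where the \emph{reaction} $\mu=(\mu_+,\mu_-)$ acts only at contact points. For a pair $\mu$ of finite measures with compact support in $(0,\pi)\times\R$, we denote by $|\mu|=|\mu_+|+|\mu_-|$ its total mass and we set
\begin{equation}\label{S}
S\mu(t)=\sum_ie_i\sum_\pm\int_{s<t}\frac{\sin\omega_i(t-s)}{\omega_i}\,e_i(\xi,\pm l)\,d\mu_\pm(\xi,s).
\end{equation}
This is the solution of $z_{tt}+Az=\mu$ which vanishes in the past. An \emph{unconstrained motion} is a finite energy solution of $v_{tt}+Av=f$. If $f=0$ we call it a \emph{free vibration}; its energy is then constant.

\begin{dfn}\label{def}
Let $f\in L^1(0,T;L^2(\Omega))$ and $(u_0,u_1)\in V\times L^2(\Omega)$ with $|u_0^\pm|<\gamma$, and let $v$ be the unconstrained motion with these data. A solution of \eqref{P} is a function $u=v-S\mu$ of bounded energy, with $\mu$ supported in $(0,\pi)\times(0,T]$, such that $|u^\pm|\le\gamma$, the positive and negative parts of $\mu_\pm$ are supported in $\{u^\pm=\gamma\}$ and $\{u^\pm=-\gamma\}$ respectively, and
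\begin{equation}\label{energy}
\|u(t)\|_E^2\le\|u(0)\|_E^2+2\int_0^t\!\!\int_\Omega fu_t\qquad\text{for all }t\in[0,T].
\end{equation}
\end{dfn}

If $S\mu$ has bounded energy, a jump of $\partial_tS\mu$ would be both an element of $L^2(\Omega)$ and a measure on the edges. Hence there are no jumps and $(u,u_t)$ is weakly continuous in $V\times L^2(\Omega)$. In particular, energy inequalities obtained for almost every $t$ by weak limits hold for every $t$. For a smooth solution, $u_t^\pm=0$ at contact points with $0<t<T$, so that \eqref{energy} is an identity.

We also need a lifting from the edges. For smooth $\alpha(x,t),\beta(x,t)$ vanishing for $x$ near $0$ and $\pi$, and for $0<h\le l/4$, let
\begin{equation}\label{lift}
\mathcal L_h[\alpha,\beta]=\chi(s/h)\Big(\alpha-\frac\sigma2s^2\alpha_{xx}-\frac16s^3\beta\Big),\qquad s=l-|y|,\qquad \mathcal L=\mathcal L_{l/4}.
\end{equation}
This function is smooth and even, has traces $\alpha$, and satisfies the boundary equations in \eqref{P} with $\mu_\pm=\beta$.

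The next lemma is the usual penalty construction, cf.\ \cite{KS}, localized to a rectangle.

\begin{lem}\label{impact}
Let $K=[-\gamma,\gamma]$ or $K=(-\infty,\gamma]$, let $Q=I\times[t',t'']\subset[0,\pi]\times[0,T]$ be a closed rectangle, and call one or both long edges \emph{active}. Let $v$ be an unconstrained motion whose active traces lie in the interior of $K$ on $I\times\{t'\}$. Then there is $\mu$, supported in $Q$ on the active edges, such that $u=v-S\mu$ has bounded energy and:
\begin{itemize}
\item[(i)] the active traces of $u$ lie in $K$ on $Q$, the positive part of $\mu_\pm$ is supported in $\{u^\pm=\gamma\}$ and the negative part in $\{u^\pm=\inf K\}$;
\item[(ii)] inequality \eqref{energy} holds for $t\ge t'$, with initial time $t'$;
\item[(iii)] if $K=(-\infty,\gamma]$, and $\tilde v\in C^1([0,T];V)$ is an unconstrained motion with the same load whose active traces satisfy $\tilde v^\pm_t\le D$ on $Q$, with $D\geq0$, then
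$$\|(u-\tilde v)(t)\|_E^2\le\|v-\tilde v\|_E^2+2D|\mu| .$$
\end{itemize}
If $v$ is even and both edges are active, we may take $\mu_+=\mu_-$, so that $u$ is even.
\end{lem}

\begin{proof}
Let $P_N$ be the projection on the first $N$ modes and $\pi_K$ the projection of $\R$ on $K$. Let $u_N$ equal $P_Nv$ up to time $t'$ and solve the Lipschitz system of ordinary differential equations $u_N''+Au_N=P_N(f-\mu_N)$. Here $\mu_{N,\pm}=N(u_N^\pm-\pi_Ku_N^\pm)\mathbf 1_Q$ on active edges, and $\mu_{N,\pm}=0$ otherwise. This construction preserves evenness.

For large $N$ the penalty vanishes at time $t'$. Hence, for $t\ge t'$,
$$\sum_\pm\int_{s<t}\partial_tu_N^\pm\,d\mu_{N,\pm}=\frac N2\sum_{\rm active}\int_I\operatorname{dist}\big(u_N^\pm(x,\min\{t,t''\}),K\big)^2dx\ge0 .$$
The energy identities for $u_N$ and for $u_N-P_N\tilde v$ now give the discrete versions of (ii) and (iii). They also bound the energy of $u_N$ and the displayed quantity. Testing the equation with $u_N$ bounds $\sum_\pm\int u_N^\pm d\mu_{N,\pm}\ge\gamma|\mu_N|$. By \eqref{holder}, along a subsequence $u_N\to u$ uniformly and $\mu_N\rightharpoonup^*\mu$, which gives $u=v-S\mu$ and (i). Statements (ii) and (iii) follow by lower semicontinuity, since $P_N\tilde v_t\to\tilde v_t$ uniformly.
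\end{proof}

\begin{prop}\label{empty}
For all data as in Definition \ref{def} there is a solution of \eqref{P}, which can be taken even if $f,u_0,u_1$ are even. If $|v^\pm|<\gamma$ on $[0,\pi]\times[0,T]$, then $v$ is the only solution.
\end{prop}

\begin{proof}
Existence is Lemma \ref{impact} with $Q=[0,\pi]\times[0,T]$. Any solution coincides with $v$ up to its first contact time, which proves the last assertion.
\end{proof}

\subsection{The response of the long edges at small scales}

Fix $x_0\in(0,\pi)$ and $t_0\in\R$. The \emph{coordinates at scale $\rho$} are $Z=(X,\tau)$, where
$$x=x_0+\rho X,\qquad t=t_0+\rho^2\tau .$$
Our estimates rest on a local Weyl law on the edge.

\begin{lem}\label{weyl}
There is a Radon measure $\Sigma$ on $[0,\infty)^2$, depending only on $\sigma$, such that for every $F\in C_c([0,\infty)^2)$
\begin{equation}\label{weyleq}
\lim_{\rho\to0}\rho^2\sum_iF(\rho m_i,\rho^2\omega_i)\,e_i(x_0+\rho X,l)\,e_i(x_0+\rho X',l)=\frac12\int F(k,\omega)\cos k(X-X')\,d\Sigma ,
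\end{equation}
where the sum runs either over the even modes or over the odd ones. The limit is uniform for bounded $X,X'$ and for $F$ in a compact family with a common compact support. On $\{\omega>k^2\}$, $\Sigma$ has a continuous positive density. In the variables $\omega$ and $\theta=k/\sqrt\omega$ one has $d\Sigma=d\omega\,d\varpi(\theta)$, with $\varpi\neq0$ a finite measure of compact support.
\end{lem}

\begin{proof}
For $k\ge0$ consider the form
\begin{equation}\label{ak}
\mathfrak a_k(\varphi)=\int\big(\varphi''^2+2(1-\sigma)k^2\varphi'^2-2\sigma k^2\varphi\varphi''+k^4\varphi^2\big)
\end{equation}
on $H^2(0,L)$, $1\le L\le\infty$. If $L<\infty$ we impose $\varphi'(L)=0$ in the even case and $\varphi(L)=0$ in the odd case. Its spectral measure $\Sigma_{k,L}$ at the point $0$, in the frequency variable, is characterized by
\begin{equation}\label{stieltjes}
\int\frac{d\Sigma_{k,L}(\omega)}{\omega^2+\lambda}=\sup_\varphi\big\{2\varphi(0)-\mathfrak a_k(\varphi)-\lambda\|\varphi\|_2^2\big\},\qquad\lambda>0 .
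\end{equation}
By scaling, $\Sigma_{\rho m,l/\rho}=2\rho\sum_{m_i=m}\varphi_i(l)^2\delta_{\rho^2\omega_i}$, the sum being over the chosen parity.

The integrand in \eqref{ak} is at least $(1-\sigma^2)\varphi''^2$. Thus $\mathfrak a_k+\lambda\|\cdot\|_2^2$ is equivalent to the squared $H^2$ norm, uniformly in $L$ and for bounded $k$. Since the integrand is nonnegative, multiplying $\varphi$ by $\chi(4\,\cdot/L)$ increases this form by at most $O(1/L)\|\varphi\|_{H^2}^2$. Therefore \eqref{stieltjes} is jointly continuous in $(k,L)$ at $L=\infty$, and so is $\Sigma_{k,L}$ for the vague topology. The function $\Phi(k)=\int F(k,\cdot)\,d\Sigma_{k,\infty}$ is then continuous, and the expression on the left of \eqref{weyleq} equals
$$\frac\rho{2\pi}\sum_m\Phi(\rho m)\big[\cos\rho m(X-X')-\cos\big(2mx_0+\rho m(X+X')\big)\big]+o(1).$$
The second cosine contributes $o(1)$, by summation by parts, because $e^{2ix_0}\ne1$. This proves \eqref{weyleq} with $d\Sigma=\pi^{-1}d\Sigma_{k,\infty}\,dk$. Uniformity follows from \eqref{spec}.

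Under $(k,\omega)\mapsto(\lambda k,\lambda^2\omega)$ the $\Sigma$-measure of a set is multiplied by $\lambda^2$, and $\Sigma$ is supported in $\{\omega^2\ge(1-\sigma^2)k^4\}$. This gives the product structure. Finally, for $\omega$ in the open first quadrant, take the decaying solution of $(\partial^2-k^2)^2\varphi=\omega^2\varphi$ with $\varphi''(0)=\sigma k^2\varphi(0)$ and $\varphi'''(0)-(2-\sigma)k^2\varphi'(0)=1$. It is a combination of the functions $\exp(-\sqrt{k^2\pm\omega}\,s)$, and
$$\int\frac{d\Sigma_{k,\infty}(\omega')}{\omega'^2-\omega^2}=\varphi(0)=\frac{2\omega}{\sqrt{k^2-\omega}\,\big(\omega+(1-\sigma)k^2\big)^2-\sqrt{k^2+\omega}\,\big(\omega-(1-\sigma)k^2\big)^2}.$$
On $\{\omega>k^2\}$, where $\sqrt{k^2-\omega}=-i\sqrt{\omega-k^2}$, the boundary value is continuous and has positive imaginary part. The Stieltjes inversion formula gives the density.
\end{proof}

The first consequence is that a reaction displaces its own edge in proportion to its mass, and has a negligible effect on the other edge.

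\begin{prop}\label{response}
There are $c_0\in(0,1)$ and $C_0$, depending only on $\sigma$, and a function $\delta(\rho)\to0$ as $\rho\to0$, depending also on $l$ and $x_0$, with the following property. At a small scale $\rho$, let $\mu$ be supported in $\mathcal B=\{|X|\le2,\ 0\le\tau\le2\}$, let $z=S\mu$ have bounded energy, and put $\mathcal E=\delta(\rho)(|\mu|+\rho\sup_t\|z(t)\|_E)$.
\begin{itemize}
\item[(i)] On $\mathcal B$ we have $|z^+(x,t)|\le C_0P(t)+\mathcal E$, where $P(t)$ is the total mass of $\mu_+$ before time $t$.
\item[(ii)] If $\mu_+\ge0$ is supported in $\{|X|\le c_0,\ \tau\le\frac14\}$, then $z^+\ge c_0|\mu_+|-\mathcal E$ for $|X|\le c_0$ and $\frac12\le\tau\le2$.
\end{itemize}
The same holds with the two edges interchanged.
\end{prop}

\begin{proof}
By \eqref{interp}, $z$ differs from $\chi(\rho^2\sqrt A/R)z$ by at most $C\rho R^{-1/2}\|z\|_V$. By \eqref{S}, the trace of the latter function is obtained by integrating a kernel against $\mu_+$ and another one against $\mu_-$. In the first kernel the sums over even and odd modes are added, and in the second they are subtracted. For fixed $R$, Lemma \ref{weyl} shows that the second kernel tends to $0$ and the first to $K_R(X-X',\tau-\tau')$, uniformly on $\mathcal B\times\mathcal B\cap\{\tau'<\tau\}$, where
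$$K_R(X,\tau)=\int I\Big(\frac{\theta X}{\sqrt\tau},R\tau\Big)d\varpi(\theta),\qquad
I(a,R)=2\int_0^\infty\chi\Big(\frac{s^2}R\Big)\frac{\sin s^2}{s}\cos(as)\,ds .$$
The Fresnel integrals $\int_{s_1}^{s_2}\sin s^2\cos(as)\,ds$ are bounded uniformly in $a,s_1,s_2$. By the second mean value theorem, the part of $I$ with $s>s_1$ is $O(1/s_1)$, uniformly in $a$ and $R$. Thus $I$ is bounded, and as $R\to\infty$ it converges uniformly to a continuous function of $a$, equal to $\pi/2$ at $a=0$. Consequently $|K_R|\le C_0$. Moreover, for a suitable $c_0$ and all large $R$, we have $K_R\ge c_0$ when $|X|\le2c_0$ and $\tau\ge\frac14$. It remains to let $R=R(\rho)\to\infty$ slowly enough.
\end{proof}

The second consequence is that many profiles are traces of free vibrations. Let $\mathcal S$ be the class of real functions $\Pi(X,\tau)$, even in $X$, whose Fourier transform belongs to $C_c^\infty(\{|\omega|>k^2\})$.

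\begin{prop}\label{realize}
For $\Pi\in\mathcal S$ and $0<\rho\le1$ there is an even free vibration $W_\rho[\Pi]$, involving finitely many modes, with $\|W_\rho[\Pi]\|_E\le C_\Pi/\rho$. In the coordinates at scale $\rho$, its trace and each derivative of its trace are bounded independently of $\rho$. As $\rho\to0$ they converge locally uniformly to $\Pi$ and its derivatives.
\end{prop}

\begin{proof}
Dividing the Fourier transform by the density of $\Sigma$, we find a complex $F\in C_c$ with $\Pi=\re\int F\cos(kX)e^{i\omega\tau}d\Sigma$. By \eqref{spec} and Lemma \ref{weyl}, it suffices to set
\[
W_\rho[\Pi]=2\rho^2\re\sum_{e_j\text{ even}}F(\rho m_j,\rho^2\omega_j)\,e_j(x_0,l)\,e^{i\omega_j(t-t_0)}e_j .\qedhere
\]
\end{proof}

\section{Collisions and spontaneous torsion}\label{spont}

Fix $T>0$ and an even load $f\in C^1([0,T];L^2(\Omega))$. Let $\mathcal X$ be the set of even data $(u_0,u_1)\in V\times L^2(\Omega)$ with $|u_0^\pm|<\gamma$, endowed with the energy norm. The \emph{colliding} data form the relatively closed set
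$$\mathcal C=\Big\{(u_0,u_1)\in\mathcal X:\ \max_{[0,\pi]\times[0,T]}|v^\pm|\ge\gamma\Big\},$$
where $v$ is the unconstrained motion.

\begin{thm}\label{main1}
For data in $\mathcal X\setminus\mathcal C$, problem \eqref{P} has a unique solution, and this solution is even. For a dense set of data in $\mathcal C$, it has at least four solutions. Two of them are even. The other two are even up to a time $t_0\in(0,T)$, and their gap functions take both signs in every time interval $(t_0,t_0+\eps)$.
\end{thm}

The first assertion is contained in Proposition \ref{empty}. To prove the rest, we first build the data and then the solutions.

\subsection{Construction of the data}

We use a large parameter $q$ and a small parameter $r$. Given $(x_0,t_0)$ and $\eta>0$, set
$$\rho_n=q^{-n},\quad h_n=r\rho_n,\quad a_n=\eta\rho_n^{3/2},\quad t_n=t_0+\rho_n^2,\quad d(x,t)=\max\{|x-x_0|,|t-t_0|^{1/2}\}$$
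for $n\ge1$, and define
\begin{gather*}
\mathcal A_n=\{\sqrt2\rho_{n+1}\le d\le\sqrt2\rho_n\},\qquad
R_n=\{|x-x_0|\le2q^2h_n,\ |t-t_n|\le2h_n^2\},\\
Q_n=R_n\cap\{t\ge t_n-h_n^2\}.
\end{gather*}
The sets $\mathcal A_n$ cover a punctured neighborhood of $(x_0,t_0)$, and $R_n\subset\mathcal A_n$ for small $r$. The rectangles $Q_n$ are the sites of the potential collisions.

\begin{prop}\label{data}
There are $c_1,C_1>0$ such that the following holds if $q$ is large and $r$ is small depending on $q$. Every element of $\mathcal C$ is a limit of data in $\mathcal C$ for each of which there are $(x_0,t_0)\in(0,\pi)\times(0,T)$ and $\eta>0$ with these properties. The unconstrained motion $v$ satisfies $v^\pm(x_0,t_0)=\gamma$, and $|v^\pm|<\gamma$ at all other points with $t\le t_0$. Moreover, for $g=\gamma-v^\pm$ and all large $n$:
\begin{itemize}
\item[(a)] $g\ge c_1q^3\eta\,d^{3/2}$ on $\mathcal A_n\setminus R_n$;
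\item[(b)] $g\ge-3a_n$ on $R_n$, $g\ge a_n$ on $\overline{R_n\setminus Q_n}$, and $g(x,t_n)\le-a_n$ for $|x-x_0|\le q^2h_n$;
\item[(c)] there is an unconstrained motion $\tilde v_n\in C^1([0,T];V)$ with load $f$ such that $\|v-\tilde v_n\|_E\le a_n/h_n$ and $\partial_t\tilde v_n^\pm\le C_1a_n/h_n^2$ on $Q_n$.
\end{itemize}
\end{prop}

\begin{proof}
\emph{Step 1: a wave packet.} Let
$$p^0(X,\tau)=\chi(X/q^2)\big[(q^3-2)\chi(\tau)+4\chi(2\tau)\big].$$
This function vanishes outside $\{|X|<2q^2,|\tau|<2\}$, and
\begin{equation}\label{p0}
\begin{aligned}
&q^3-p^0\ge-2\ \text{ everywhere},&&q^3-p^0=-2\ \text{ for }|X|\le q^2,\ \tau=0,\\
&q^3-p^0\ge2\ \text{ for }\tau\le-1,&&\partial_\tau p^0\le C\ \text{ for }\tau\ge-1 .
\end{aligned}
\end{equation}
Furthermore,
$$\iint_{|\omega|\le k^2}(1+|\omega|)\,|\widehat{p^0}|\,dk\,d\omega\le Cq^3\int(k^2+k^4)\,q^2|\widehat\chi(q^2k)|\,dk\le\frac Cq .$$
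For large $q$, cutting off the Fourier transform therefore gives $p\in\mathcal S$ with $|p-p^0|+|\partial_\tau(p-p^0)|\le\frac14$. Set $p_r(X,\tau)=p(X/r,(\tau-1)/r^2)$, which belongs to $\mathcal S$, and define $p^0_r$ in the same way.

\emph{Step 2: a self-similar profile.} Write $|Z|=\max\{|X|,|\tau|^{1/2}\}$, $D_jZ=(q^jX,q^{2j}\tau)$ and $\mathcal A=\{\sqrt2/q\le|Z|\le\sqrt2\}$. On $\{\omega>0\}$ consider the measure $d\mathfrak m=c\,\chi(4k^2/\omega)\,\omega^{-9/4}dk\,d\omega$, and let
$$G_0(Z)=\int(1-\cos kX\cos\omega\tau)\,d\mathfrak m,\qquad
B(Z)=\int\cos kX\cos\omega\tau\,\big[\chi(\omega)-\chi(q^2\omega)\big]\,d\mathfrak m,$$
with $c$ chosen so that $G_0(0,1)=1$. The function $G_0$ is continuous, positive away from the origin, and satisfies $G_0(\lambda X,\lambda^2\tau)=\lambda^{3/2}G_0(X,\tau)$. Hence $G_0\ge c|Z|^{3/2}$. Also $B\in\mathcal S$, and a telescoping sum gives $G_0(Z)=\sum_{j\in\mathbb Z}q^{-3j/2}[B(0)-B(D_jZ)]$. Put
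$$\Pi=q^3B+p_r,\qquad G(Z)=\sum_{j\in\mathbb Z}q^{-3j/2}\big[\Pi(0)-\Pi(D_jZ)\big].$$
If $Z\in\mathcal A$ and $j\ne0$, then $D_jZ$ stays away from $(0,1)$. Away from this point, $p_r$ and its derivatives tend to zero uniformly as $r\to0$. Since $p_r$ is even in $X$, it follows that $|p_r(0)-p_r(D_jZ)|=o(1)\min\{1,q^{2j}\}$. Thus, for small $r$,
\begin{equation}\label{G}
|G-(q^3G_0-p^0_r)|\le\tfrac13\ \text{ on }\mathcal A,\qquad q^3|G_0-1|\le\tfrac13\ \text{ for }|X|\le2q^2r,\ |\tau-1|\le2r^2 .
\end{equation}
Since $q^3|Z|^{3/2}\ge q^{3/2}$ on $\mathcal A$, we have $G\ge2c_1q^3|Z|^{3/2}$ on $\mathcal A$ outside the rectangle in \eqref{G}.

\emph{Step 3: transplanting the profile.} Take a datum in $\mathcal C$. By adding a small even free vibration, we may assume that its unconstrained motion $b$ satisfies $\max|b^\pm|>\gamma$. This is an open condition, so we may also assume that the datum lies in $D(A)\times V$. Then $b\in C([0,T];D(A))\cap C^1([0,T];V)$. Let $t_0\in(0,T)$ be the first time at which $|b^+|$ reaches $\gamma$, let $K_0=\{x:|b^+(x,t_0)|=\gamma\}$, and pick $x_0\in K_0$. Changing the sign of the data and of the load if necessary, we have $b^+(x_0,t_0)=\gamma$. As $x_0$ is a maximum point of the $C^2$ function $b^+(\cdot,t_0)$, we get $\gamma-b^+=O(d^2)$.

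By Proposition \ref{realize}, the series
$$W=\sum_{j\ge1}\rho_j^{3/2}\big(q^3W_{\rho_j}[B]+W_{\rho_j}[p_r]\big)$$
defines an even free vibration, and $W^+$ is of class $C^1$ in $x$. Let $\ell(x)$ be the tangent line to $W^+(\cdot,t_0)$ at $x_0$. In the coordinates at scale $\rho_n$,
\begin{equation}\label{blow}
\rho_n^{-3/2}(\ell-W^+)\to G\quad\text{uniformly on }\mathcal A\text{ as }n\to\infty .
\end{equation}
Indeed, the contribution of the term of index $n+j$ converges to the $j$-th term of $G$. By Taylor's formula it is bounded by $C_{q,r}\,q^{-3j/2}\min\{q^{2j},q^j\}$, which is summable over $\mathbb Z$.

By \eqref{blow}, $\ell>W^+(\cdot,t_0)$ in a punctured neighborhood of $x_0$. A partition of unity then gives $\vartheta\in C_c^\infty(0,\pi)$, equal to $\ell$ near $x_0$, such that $b^+(\vartheta-W^+)>0$ on $(K_0\setminus\{x_0\})\times\{t_0\}$. Let $J$ be the free vibration with $J(t_0)=\mathcal L[\vartheta,0]\in D(A)$ and $J_t(t_0)=0$. Then $J\in C^1(\R;V)$ and $J^+-\ell=O(d^2)$. We set
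$$v=b+\eta(W-J).$$
On a neighborhood of $K_0\times\{t_0\}$ in $\{t\le t_0\}$ we have $b^+(J^+-W^+)>0$, except at $(x_0,t_0)$. Near that point this follows from \eqref{blow}, and elsewhere from continuity. In the rest of $\{t\le t_0\}$, $|b^+|$ is bounded by a constant smaller than $\gamma$. So, for every small $\eta>0$, $|v^\pm|<\gamma$ on $\{t\le t_0\}$ except at $(x_0,t_0)$. For fixed $\eta$, we have $g/a_n\to G$ uniformly on $\mathcal A$, and (a), (b) follow from \eqref{p0} and \eqref{G}.

\emph{Step 4: proof of (c).} Define $\tilde v_n$ as $v$, but keep in $W$ only the terms containing $B$ with $j\le n$ and the terms containing $p_r$ with $j\le n+N$. Then
$$\|v-\tilde v_n\|_E\le\big(C_q+C_{q,r}\,q^{-N/2}\big)\frac{a_n}{\rho_n}\le\frac{a_n}{h_n},$$
if we take first $r$ small and then $N$ large. Consider now $h_n^2a_n^{-1}\partial_t\tilde v_n^+$ on $Q_n$. The contribution of $b$ and $J$ tends to $0$ as $n\to\infty$, and that of $B$ is at most $C_qr^2$. That of $p_r$ converges uniformly to $r^2\sum_{j\le N}q^{j/2}(\partial_\tau p_r)(D_jZ)$. Here the term $j=0$ is at most $C$, by \eqref{p0}. Since $p$ is a Schwartz function, the other terms add up to at most $C_qr^2$, independently of $N$. This proves (c) for small $r$.
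\end{proof}

\subsection{Alternating collisions}

\begin{proof}[Proof of Theorem \ref{main1}]
We choose $q$ large, then $r$ small, then $v$ as in Proposition \ref{data}, and finally a large integer $n_0$. Assign a parity to each long edge, and call the edge \emph{active at step $n$} if $n$ has that parity. For each of the four assignments we build a solution in which, for all large $n$, an edge touches the guide in $R_n$ if and only if it is active at step $n$.

\emph{Step 1: finitely many collisions.} Fix $N>n_0$. For $n=N,N-1,\dots,n_0$ we construct $\mu_n\ge0$, supported in $Q_n$ on the active edges. With $z_n=S(\sum_{j\ge n}\mu_j)$, the active traces of $v-z_n$ will be at most $\gamma$ on $Q_n$ and equal to $\gamma$ on the support of $\mu_n$. We shall also prove
\begin{equation}\label{ind}
\sup_t\|z_n(t)\|_E\le C_2\,q\,\frac{a_n}{h_n},\qquad c_3q^2a_n\le|\mu_{n,\pm}|\le C_3q^2a_n\ \text{ on active edges},
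\end{equation}
with constants independent of $q,r,n,N$. Note that $a_{n+1}=q^{-3/2}a_n$ and $a_{n+1}/h_{n+1}=q^{-1/2}a_n/h_n$. Whenever Proposition \ref{response} is applied at scale $\rho_n$ to measures for which \eqref{ind} is already known, its error satisfies
\begin{equation}\label{err}
\mathcal E\le C_{q,r}\,\delta(\rho_n)\,a_n\le a_n/4,
\end{equation}
provided that $n_0$ is large.

Assume that the steps $j>n$ are done, with $z_{N+1}=0$. If no edge is active, take $\mu_n=0$. Otherwise, an edge active at step $n$ was not active at step $n+1$, so the mass that it has received is at most $2C_3q^2a_{n+2}=2C_3a_n/q$. By Proposition \ref{response}(i), for large $q$,
\begin{equation}\label{small}
|z_{n+1}^\pm|\le a_n/2\quad\text{on }R_n,\text{ on active edges.}
\end{equation}
By (b), the active traces of $v-z_{n+1}$ are below $\gamma$ on the initial side of $Q_n$. From that time on, $v-z_{n+1}$ coincides with an unconstrained motion. Lemma \ref{impact}, with $K=(-\infty,\gamma]$, now defines $\mu_n$. If the two edges have the same parity, we take $\mu_{n,+}=\mu_{n,-}$.

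Write $a=a_n$, $h=h_n$, $\zeta=S\mu_n$, $P=|\mu_n|$ and $Y=\sup_t\|\zeta(t)\|_E$. By (c) and \eqref{ind},
$$\|v-z_{n+1}-\tilde v_n\|_E\le Y_0:=(1+C_2q^{1/2})\,a/h .$$
We claim that
\begin{equation}\label{three}
Y\le2Y_0+C\frac{\sqrt{aP}}h,\qquad P\le CqhY,\qquad Y\ge cq\frac ah .
\end{equation}
The first inequality follows from Lemma \ref{impact}(iii) and (c). For the second, test $\zeta_{tt}+A\zeta=\mu_n$ with
$$\phi=\chi\Big(\frac{x-x_0}{2q^2h}\Big)\chi\Big(\frac{l-|y|}h\Big)\chi\Big(\frac{t-t_n}{2h^2}\Big).$$
Its traces equal $1$ on $Q_n$, it is supported in a time interval of length $8h^2$, and $\|\phi(t)\|_E\le Cq/h$. For the third, use the constraint together with (b) and \eqref{small}: on an active edge, $\zeta^\pm\ge-g-z_{n+1}^\pm\ge a/2$ for $t=t_n$ and $|x-x_0|\le q^2h$. Since $\|\zeta(t_n)\|_2\le h^2Y$, the trace inequality in \eqref{interp} gives $aq\sqrt h\le Ch^{3/2}Y$. This proves \eqref{three}.

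The first two inequalities give $Y\le4Y_0+Cqa/h$. Hence
$$\|z_n\|_E\le\|z_{n+1}\|_E+Y\le(4+5C_2q^{1/2}+Cq)\,a/h .$$
With $C_2=2C$ and $q$ large, this proves the energy bound in \eqref{ind}, and then the upper bound on $P$. For large $q$ we also have $2Y_0\le cqa/(2h)$, so the first and third inequalities give $P\ge cq^2a$. If both edges are active, each carries half of this mass. The induction is complete.

\emph{Step 2: the limit $N\to\infty$.} Along a subsequence each $\mu_n$ converges weakly$^*$. By \eqref{ind} and \eqref{holder}, each $z_n$ converges uniformly. We keep the same notation for the limits. They satisfy \eqref{ind} and \eqref{small} for all $n\ge n_0$. The function $u=v-z_{n_0}$ satisfies \eqref{energy}, by Lemma \ref{impact}(ii) and lower semicontinuity. On the edges active at step $n$, it satisfies $u^\pm\le\gamma$ on $Q_n$, with equality on $\supp\mu_{n,\pm}\neq\emptyset$.

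\emph{Step 3: there are no other contacts.} Let $(x,t)\in\mathcal A_n$, with $n\ge n_0$ and $t\ge t_0$. The steps $j<n$ have not yet taken place, so $\gamma-u^\pm=g+z_n^\pm$.

Suppose first that $(x,t)\notin R_n$. Only the $\mu_j$ with $\rho_j^2\le2d^2$ act before time $t$, and their total mass is at most $Cq^2\eta d^{3/2}$. By (a), Proposition \ref{response}(i) and \eqref{err},
$$\gamma-u^\pm\ge(c_1q^3-Cq^2)\eta d^{3/2}-a_n/4>0,$$
because $\eta d^{3/2}\ge q^{-3/2}a_n$ and $q$ is large. On $R_n\setminus Q_n$, an active edge is below the guide by (b) and \eqref{small}.

Finally, an edge which is not active at step $n$ was active at step $n+1$. Apply Proposition \ref{response}(ii) to $z_{n+1}$, as we may for small $r$. Apply Proposition \ref{response}(i) to $S\mu_n$, noting that $\mu_n$ has no mass on this edge. On $R_n$ we obtain
$$\gamma-u^\pm\ge-3a_n+c_0c_3q^2a_{n+1}-a_n/2\ge(c_0c_3q^{1/2}-4)\,a_n>0 .$$

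\emph{Step 4: conclusion.} We have shown that $u^\pm\le\gamma$ near $(x_0,t_0)$. Since $u=v$ for $t\le t_0$ and $u$ is continuous, the constraint $|u^\pm|\le\gamma$ holds up to some time $t^*>t_0$. Choosing $t^*$ between two consecutive rectangles $R_n$, close to $t_0$, we have $|u^\pm(\cdot,t^*)|<\gamma$. We then continue $u$ from $t^*$ to $T$ by Proposition \ref{empty}.

The four solutions have different contact sets. Those with equal parities are even. For the other two, $Q_n$ contains a point where the active trace equals $\gamma$ and the other trace is smaller. So $\mathcal G_u$ takes alternating signs along a sequence of points converging to $(x_0,t_0)$.
\end{proof}

The loss of uniqueness does not depend on the symmetry.

\begin{cor}\label{nosym}
Let $f\in C^1([0,T];L^2(\Omega))$ be arbitrary. Among all data in $V\times L^2(\Omega)$ with $|u_0^\pm|<\gamma$, the closure of the set of those having more than one solution is the set of those whose unconstrained motion reaches a guide in $[0,T]$.
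\end{cor}

\begin{proof}
One inclusion follows from Proposition \ref{empty}. For the other, repeat Step 3 of the proof of Proposition \ref{data}, assuming after reflections that $b^+(x_0,t_0)=\gamma$. Using \eqref{lift} separately near each edge, we may choose $J^-(\cdot,t_0)$ so that $b^-(J^--W^-)>0$ wherever $|b^-(\cdot,t_0)|=\gamma$. Then $|v^-|<\gamma$ for $t\le t_0$, while $v^+$ has all the properties of Proposition \ref{data}. The proof above, with the edge $y=-l$ never active, gives one solution for each parity of the edge $y=l$.
\end{proof}

\section{A worst-case problem for symmetric loads}\label{worst}

In \cite{BFG} the gap is maximized over static loads of bounded total mass. We consider the dynamic counterpart of this problem, restricted to even loads:
\begin{equation}\label{wc}
\mathcal G^\infty_{\gamma,\eps}:=\sup\ \max_{[0,\pi]\times[0,T]}|\mathcal G_u| .
\end{equation}
The supremum is over all $T>0$, all even $f\in C^\infty(\overline\Omega\times[0,T])$ with $\sup_t\|f(t)\|_{L^1(\Omega)}\le\eps$, and all smooth solutions $u$ of \eqref{P} with zero initial data. Without guides this value is $0$, and with guides it is at most $2\gamma$.

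Let $\omega_*$ be the lowest torsional frequency with $m=1$. We call $l$ \emph{nonresonant} if $\omega_*$ is not a finite rational combination of the frequencies of the other torsional modes.

\begin{thm}\label{main2}
For each $\sigma\in(0,1)$, all but countably many $l>0$ are nonresonant. If $l$ is nonresonant, then
$$\mathcal G^\infty_{\gamma,\eps}=2\gamma\qquad\text{for all }\gamma>0\text{ and }\eps>0 .$$
\end{thm}

We build the odd and the even part of the solution separately. In this section $|\nu|$ denotes the pointwise absolute value of a function $\nu$.

For $\nu\in C_c^\infty((0,\pi)\times\R)$ let $S^o\nu=S(\nu,-\nu)$. This odd function is smooth on $\overline\Omega\times\R$. Indeed, integration by parts in \eqref{S} shows that it lies in $C^\infty(\R;V)$, the operator $\partial_x^2$ commutes with $S^o$, and the equation controls the higher derivatives in $y$. After the support of $\nu$, it is a free vibration with rapidly decreasing coefficients.

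Suppose that $|\nu|$ is also smooth and that $w=-S^o\nu$ satisfies
\begin{equation}\label{sign}
\nu\,w^+\ge0 .
\end{equation}
Suppose further that $U$ is a smooth even function, vanishing in the past, which satisfies the boundary equations in \eqref{P} with $\mu_\pm=|\nu|$, and that
\begin{equation}\label{carrier}
|U^+|+|w^+|\le\gamma\ \text{ everywhere},\qquad U^++|w^+|=\gamma\ \text{ on }\supp\nu .
\end{equation}
Then $u=U+w$ is a solution of \eqref{P}, with reactions $\mu_\pm=|\nu|\pm\nu$ and with the even load $U_{tt}+\Delta^2U$. Its gap is $2w^+$.

\subsection{Auxiliary results}

We start with the first assertion of the theorem.

\begin{lem}\label{generic}
Every mode satisfies $\varphi_i(l)\ne0$. For fixed $\sigma$, at most countably many $l$ are resonant.
\end{lem}

\begin{proof}
Consider an even or odd eigenfunction $\varphi$ of the form \eqref{ak} on $H^2(-1,1)$, with $k\ge0$. If $\varphi(1)=0$, then $\varphi=\varphi''=0$ at both ends, so $\varphi$ is a multiple of $\sin\xi(y+1)$ for some $\xi>0$. This violates the condition $\varphi'''=(2-\sigma)k^2\varphi'$ at the ends. By scaling we obtain the first assertion. It also follows that the odd eigenvalues $\lambda_1(k^2)<\lambda_2(k^2)<\dots$ are simple. By analytic perturbation theory \cite[Chapter VII]{Kato}, they are analytic in $k^2$ near $[0,\infty)$.

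We have $\lambda_1(0)=0$, with eigenfunction $y$, and $\lambda_1'(0)=6(1-\sigma)>0$. Hence $F_j(k)=\sqrt{\lambda_j(k^2)}$, $k>0$, extends to a real analytic function on $\R$, which is odd for $j=1$ and even for $j\ge2$. The torsional frequencies are $l^{-2}F_j(ml)$, and $\omega_*=l^{-2}F_1(l)$.

Suppose that a finite rational relation $\sum c_{mj}F_j(ml)=0$ holds for uncountably many $l$. Then it holds identically, and so does its odd part $\sum_mc_{m1}F_1(ml)=0$. Now $(1-\sigma^2)k^4\le F_1(k)^2\le k^4+6(1-\sigma)k^2$, so the odd function $F_1$ is not a polynomial. Comparing Taylor coefficients, we get $\sum_mc_{m1}m^n=0$ for infinitely many $n$. Thus all the $c_{m1}$ vanish. Since there are only countably many rational relations, the lemma follows.
\end{proof}

Let $e_*$ be the torsional mode of frequency $\omega_*$, and let $e_0$ be a vertical mode with $m=1$, of frequency $\omega_0$. We rescale both so that their trace on $y=l$ is $\sin x$. From now on $X=x-\pi/2$ and $w_a(x,t)=a\sin x\cos\omega_*t$.

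The next lemma shows that a small even load can press a piece of an edge against the guide.

\begin{lem}\label{flat}
Let $0<\gamma'<\gamma$ and $\eps>0$. There are $T_0,\eta_0>0$ and small rectangles $N_0\subset N_2$ centered at $(\pi/2,0)$, with $\sin x\cos\omega_*t\ge\frac12$ on $N_2$, such that the following holds. Let $a\in[0,\gamma']$, let $|\nu|$ be smooth and supported in $N_0$, and let $w^+$ be continuous. Let $M$ be a smooth function such that
$$w_a+M\ge|w^+|\ \text{ on }N_2,\qquad w_a+M=|w^+|\ \text{ on }\supp\nu,$$
and assume that
$$\sup_{|t|\le T_0}|w^+-w_a|+\|M\|_{C^6(N_2)}+\big\||\nu|\big\|_{C^4}\le\eta_0 .$$
Then there is a smooth even $U$, vanishing for $|t|\ge T_0$ and satisfying the boundary equations with $\mu_\pm=|\nu|$, such that \eqref{carrier} holds for $|t|\le T_0$ and $\sup_t\|U_{tt}+\Delta^2U\|_{L^1(\Omega)}\le\eps$.
\end{lem}

\begin{proof}
\emph{Step 1: a logarithmic cutoff.} In the half-plane $s\ge0$ let
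$$\phi=\re\big[(X+is)^2\log(X+is)\big],\qquad\Gamma=\phi-\tfrac{1-\sigma}2\,s\phi_s .$$
Away from the origin, $\Gamma$ is smooth and biharmonic, and its trace is $X^2\log|X|$. On $s=0$ we have $\Gamma_{ss}=-\sigma\Gamma_{XX}$, while $\Gamma_{sss}$ and $\Gamma_{XXs}$ are multiples of $\phi_{XXs}=\re(2i/X)=0$. So $\Gamma$ satisfies the free edge conditions for $X\neq0$. So does
$$\Gamma^\sharp=\chi(s)\big[\chi(X)\Gamma+s^2\alpha_2(X)+s^3\alpha_3(X)\big],$$
for suitable smooth $\alpha_2,\alpha_3$ supported in $\{1\le|X|\le2\}$. For $R\ge2$ set
$$H(X,s)=\frac{R^{-2}\Gamma^\sharp(RX,Rs)-\Gamma^\sharp(X,s)}{\log R}.$$
Then $H=X^2-\sigma s^2$ for $|X|,s\le1/R$. Thus $H$ is smooth and satisfies the free edge conditions. Moreover,
\begin{equation}\label{H}
\|H\|_{L^1}+\|\Delta^2H\|_{L^1}\le\frac C{\log R},\qquad
H(X,0)=X^2\,\frac{\chi(RX)\log|RX|-\chi(X)\log|X|}{\log R}\le\chi(X)X^2 .
\end{equation}

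\emph{Step 2: a vertical oscillation with a flattened crest.} Take $\zeta\in C_c^\infty(-1,1)$ with $\zeta(0)=1$ and $0\le\zeta<1$ elsewhere. Let
$$U_1=(\gamma-a)\,\zeta(t/T_0)\cos(\omega_0t)\,e_0 .$$
Its load is $O(1/T_0)$, and we fix $T_0$ so that its $L^1$ norm is at most $\eps/4$. We have
\begin{equation}\label{margin}
|U_1^+|+|w_a|\le\gamma-(\gamma-\gamma')\big(1-\zeta(t/T_0)\sin x\big).
\end{equation}
The function $g=\gamma-U_1^+-w_a\ge0$ has the form $\frac\gamma2X^2+g_1$, where $g_1$ is smooth and $g_1=O(X^4+t^2)$. With $s=l-|y|$ and $h$ small, put
$$U_2=\chi(t/h^2)\Big\{\frac\gamma2h^2H(X/h,s/h)+\mathcal L_h\big[\chi(X/h)g_1,0\big]\Big\}.$$
By \eqref{H}, the load of the first term has $L^1$ norm $O(1/\log R)$, independently of $h$. In the variables $(X/h,s/h,t/h^2)$ the second term is $O(h^4)$ with all its derivatives, so its load has $L^1$ norm $O(h^2)$. For large $R$ and small $h$, uniformly in $a$, the load of $U_1+U_2$ therefore has norm at most $\eps/2$.

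By \eqref{H}, $U_2^+\le g$, with equality on $N_0=\{|X|\le h/R,\ |t|\le h^2\}$. Also $U_2^+=O(h^2)$, and $U_2^+$ vanishes outside $N_1=\{|X|\le2h,\ |t|\le2h^2\}$. Let $N_2$ be the concentric rectangle with doubled sides. For small $h$ we have $U_1^++U_2^+\ge(\gamma-\gamma')/2$ and $\sin x\cos\omega_*t\ge\frac12$ on $N_2$.

\emph{Step 3: the correction.} Let $0\le\xi\le1$ be a cutoff supported in $N_2$ and equal to $1$ on $N_1$, and set
$$U=U_1+U_2+\mathcal L[-\xi M,|\nu|].$$
For small $\eta_0$, its load has norm at most $\eps$. On $N_1$ we have $U^+>0$ and $U^++|w^+|\le U_1^++U_2^++w_a\le\gamma$, with equalities on $\supp\nu$. Outside $N_1$, \eqref{carrier} follows from the margin in \eqref{margin}, if $\eta_0$ is small.
\end{proof}

The last lemma produces a first, small torsion out of a plate at rest.

\begin{lem}\label{seed}
There is $\nu^0\in C_c^\infty$, supported in $N_0\cap\{t\ge0\}$, such that $|\nu^0|$ is smooth and $w^0=-S^o\nu^0$ satisfies \eqref{sign}. After the support of $\nu^0$, the component of $w^0$ along $e_*$ is not identically zero. Moreover, there is a smooth $M^0\ge|(w^0)^+|$ on $N_2$, with equality on $\supp\nu^0$.
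\end{lem}

\begin{proof}
We use Proposition \ref{response} at $(\pi/2,0)$, now with $\rho_n=4^{-n}$. Choose $\Lambda_n\uparrow\infty$ with $\Lambda_{n+1}\le2\Lambda_n$ and $\delta(\rho_n)\Lambda_n^2\to0$, and let $h_n=\rho_n\Lambda_n^{-4}$. Let
$$\xi_n=\chi\Big(\frac{2X}{c_0\rho_n}\Big)\chi\Big(\frac{t-\rho_n^2}{h_n^2}\Big),\qquad
\beta_n=\frac{c}{\rho_nh_n^2}\,\chi\Big(\frac{4X}{c_0\rho_n}\Big)\chi\Big(\frac{2(t-\rho_n^2)}{h_n^2}\Big),$$
with $c$ such that $\iint\beta_n=1$. Then $\xi_n=1$ on $\supp\beta_n$.

Put $\zeta_n=S^o\beta_n$ and $Y_n=\sup_t\|\zeta_n(t)\|_E$. For $|t-\rho_n^2|\le2h_n^2$ we have $\|\zeta_n(t)\|_2\le4h_n^2Y_n$. The energy identity and \eqref{interp} give
$$\|\zeta_n(t)\|_E^2=4\int_0^\pi\beta_n\zeta_n^+\,dx-4\int_0^t\!\!\int_0^\pi\partial_t\beta_n\,\zeta_n^+\le C\rho_n^{-1/2}h_n^{-2}\,h_n^{3/2}Y_n .$$
Thus $Y_n\le C\Lambda_n^2/\rho_n$. By \eqref{interp} again, $|\zeta_n^+|\le Ch_nY_n\le C\Lambda_n^{-2}$ on $\supp\xi_n$. On the same set, Proposition \ref{response} at scale $\rho_n$ gives $\zeta_{n+1}^+\ge c_0/2$ and $|\zeta_j^+|\le C16^{j-n}$ for $j\ge n+2$, if $n$ is large.

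For a large $n_0$ let $P_{n_0}=1$, $P_{n+1}=P_n/\Lambda_n$, and
$$\nu^0=\sum_{n\ge n_0}(-1)^nP_n\beta_n .$$
The numbers $P_n$ decay faster than every power of $\rho_n$, while $\rho_n^3/h_n$ is bounded. So $\nu^0$ and $|\nu^0|$ are smooth. On $\supp\xi_n$,
$$(-1)^n(w^0)^+\ge\frac{c_0}2P_{n+1}-C\frac{P_n}{\Lambda_n^2}-C\sum_{j\ge n+2}16^{j-n}P_j\ge\Big(\frac{c_0}2-\frac C{\Lambda_n}\Big)P_{n+1}>0,$$
which proves \eqref{sign}. The term $n=n_0$ dominates $\iint\nu^0\sin x\cos\omega_*t$. This integral is therefore nonzero, and so is the component along $e_*$.

Finally, $w^0$ is smooth and vanishes for $t\le0$, hence it is flat at $t=0$. A dyadic partition of unity in $t$ gives a smooth $\Theta(t)\ge\max_x|(w^0)^+(x,t)|$ which vanishes for $t\le0$. We take
$$M^0=\sum_{n\ge n_0}(-1)^n\xi_n\,(w^0)^++\Big(1-\sum_{n\ge n_0}\xi_n\Big)\Theta .$$
This function is smooth because each derivative of $\sum\xi_n$ grows at most like a power of $1/t$.
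\end{proof}

\subsection{Amplification of the gap}

We now add many weak collisions, each slightly after a crest of the mode $e_*$. Nonresonance lets us time them so that the other torsional modes gain no energy to first order.

\begin{proof}[Proof of Theorem \ref{main2}]
Let $l$ be nonresonant. Fix $\gamma'<\gamma$ and $\eps>0$, and apply Lemmas \ref{flat} and \ref{seed}. We use a small parameter $\lambda>0$ and set $P=\lambda^3$. In this proof, constants may depend on everything except $\lambda$ and the number of collisions.

Every odd free vibration can be written as
\begin{equation}\label{split}
w=a\,e_*\cos\omega_*(t-t_*)+\psi,\qquad a\ge0,\quad\psi\perp e_* .
\end{equation}
The norms $\|\psi\|_{(k)}=\|\partial_t^k\psi\|_E$ do not depend on time. By \eqref{spec} and the Cauchy--Schwarz inequality,
\begin{equation}\label{C6}
\|\psi^+\|_{C^6([0,\pi]\times\R)}\le C\|\psi\|_{(6)}\le C\|\psi\|_{(0)}^{1/2}\|\psi\|_{(12)}^{1/2}.
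\end{equation}
Let $a^0>0$ and $\psi^0$ correspond to $w^0$ after the support of $\nu^0$. We start with $\nu=\lambda\nu^0$. For small $\lambda$, Lemma \ref{flat} applies with $a=0$ and $M=\lambda M^0$, and defines $U$ for $|t|\le T_0$. At each later stage, $w$ will eventually have the form \eqref{split}, with
\begin{equation}\label{keep}
a\ge\lambda a^0,\qquad\|\psi\|_{(0)}\le\lambda\big(\|\psi^0\|_{(0)}+1\big),\qquad\|\psi\|_{(12)}\le C .
\end{equation}

By \eqref{holder}, there is an open rectangle $N\subset N_0\cap\{t>0\}$, independent of $\lambda$, such that for any $\psi$ as in \eqref{keep} the oscillation of $\psi^+$ on each time translate of $N$ is at most $\lambda a^0/8$. Fix $\beta,\xi\in C_c^\infty(N)$ with $\beta\ge0$, $\iint\beta=1$, $0\le\xi\le1$, and $\xi=1$ on $\supp\beta$. Let $\zeta=S^o\beta$.

\emph{Choice of the next collision.} Assume \eqref{keep} and $a\le\gamma'$. The function
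$$\Phi(s)=\iint\psi^+(x,t+s)\,\beta(x,t)\,dxdt$$
is a trigonometric series in the frequencies $\omega_j$ of the torsional modes other than $e_*$. It converges absolutely together with two derivatives, and it has mean zero. Taking $\Phi(s)$ close to $\sup\Phi\ge0$, we find $s$ with
\begin{equation}\label{timing}
\Phi(s)>-P,\qquad|\Phi'(s)|<P .
\end{equation}
By nonresonance, an integer combination of these $\omega_j$ which belongs to $\omega_*\mathbb Z$ must vanish. Kronecker's theorem then gives arbitrarily large $t_1\in t_*+(2\pi/\omega_*)\mathbb Z$ for which any prescribed finite family of the numbers $e^{i\omega_j(t_1-s)}$ is as close to $1$ as we wish. So we may choose such a $t_1$ satisfying \eqref{timing}, more than $2T_0$ after the previous collision. We add $P\beta(\cdot,\cdot-t_1)$ to $\nu$.

\emph{The collision is admissible.} Translate time so that $t_1=0$. For $|t|\le T_0$ the new trace is
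$$w^+=w_a+\tilde w,\qquad\tilde w=\psi^+-P\zeta^+ .$$
By \eqref{timing} and the choice of $N$, we have $w^+\ge a/2-\lambda a^0/8-CP>0$ on $N$. This gives \eqref{sign}. By \eqref{C6} and \eqref{keep}, $\|\tilde w\|_{C^6}\le C\lambda^{1/2}$. Hence Lemma \ref{flat} applies with
$$M=\xi\tilde w+(1-\xi)\|\tilde w\|_\infty ,$$
and defines $U$ on this time interval. Between such intervals we put $U=0$. There \eqref{carrier} holds because $|w^+|\le a+C\lambda<\gamma$.

\emph{Its effect.} After the collision, the component of $\zeta$ along $e_*$ is a positive multiple of $\iint\beta(x,s)\sin x\,\sin\omega_*(t-s)\,dxds$. Since $0<\omega_*s<\pi/2$ on $N$, the coefficient of $\cos\omega_*t$ in it is negative. Thus subtracting $P\zeta$ increases $a$ by an amount between $cP$ and $CP$.

The energy scalar product of $\psi$ and $\zeta$ has time derivative $2\int\beta\psi_t^+dx$. After the collision it therefore equals $2\Phi'(t_1)$. By \eqref{timing}, $\|\psi\|_{(0)}^2$ increases by at most $CP^2$. The norm $\|\psi\|_{(12)}$ increases by at most $CP$.

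\emph{Conclusion.} We repeat the procedure as long as $a\le\gamma'$, hence at most $C/P$ times. In total, $\|\psi\|_{(0)}^2$ increases by at most $CP=C\lambda^3$ and $\|\psi\|_{(12)}$ by at most $C$. These constants depend only on $\beta$, $\gamma$ and the plate, so \eqref{keep} is preserved for small $\lambda$. At the end $\gamma'<a\le\gamma'+CP$. At the next crest of the mode $e_*$, the gap at $x=\pi/2$ is at least $2\gamma'-C\lambda$.

The function $u=U+w$ is a smooth solution which vanishes for $t\le-T_0$, and its load is even, with $L^1$ norm at most $\eps$. Letting $\lambda\to0$ and $\gamma'\to\gamma$ completes the proof.
\end{proof}

\subsection{Elastic guides}

For guides of finite stiffness $\kappa>0$, the constraint in \eqref{P} is replaced by
\begin{equation}\label{spring}
\mu_\pm=\kappa\big(u^\pm-\pi_{[-\gamma,\gamma]}u^\pm\big).
\end{equation}
This problem has at most one finite energy solution. Indeed, the trace inequality in \eqref{interp} gives $\sum_{m_i=m,\,\omega_i\le R}\varphi_i(l)^2\le CR^{1/2}$ for every $m$. Hence $\sum_{m_i=m}\varphi_i(l)^2/\omega_i\le C$, and
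$$\|(S\mu)^\pm(t)\|_{L^2(0,\pi)}\le C\int_0^t\|\mu(s)\|_{L^2(0,\pi)}\,ds,$$
so that Gronwall's lemma applies. Even data now give even solutions, but a small twist can still be amplified.

\begin{cor}\label{elastic}
Let $l$ be nonresonant and $\eps>0$. For every sufficiently small $\lambda>0$ there are $T,\kappa_0>0$ with the following property. For each $\kappa\ge\kappa_0$ there is a smooth even load, with $\sup_t\|f(t)\|_{L^1}\le\eps$, such that the solution with elastic guides \eqref{spring} and initial data $(\lambda e_*,0)$ reaches a gap of at least $2\gamma-\eps$ in $[0,T]$. Without guides, under the same load, the gap never exceeds $2\lambda$.
\end{cor}

\begin{proof}
Repeat the previous proof with $\eps/2$ in place of $\eps$ and $\gamma'$ close to $\gamma$, starting from $w^0=e_*\cos\omega_*t$ instead of Lemma \ref{seed}. We obtain a smooth solution $u$ for the rigid guides with finitely many collisions. It has $\mu_-=0$, and $u^-<u^+=\gamma$ on the compact set $\supp\mu_+$. For large $\kappa$, the function $u+\kappa^{-1}\mathcal L[\mu_+,0]$ satisfies \eqref{spring}. It has the same gap and initial data as $u$, and its load is even and differs from that of $u$ by $O(1/\kappa)$. Without guides, the odd part of the solution is $\lambda e_*\cos\omega_*t$.
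\end{proof}

For the undamped model with nonresonant width, our conclusion is that
\begin{center}
\textit{horizontal guides bound the gap by $2\gamma$, but they allow arbitrarily small\\ symmetric loads, which cause no torsion without them, to bring it close to this bound.}
\end{center}

\end{document}
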